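# Structural Output Controllability Beyond Generic Diagonalizability: Polynomial-Time Verification for Every Fixed Number of Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the deterministic verification of structural output controllability (SOC) for linear systems whose free entries are independent parameters, a question that goes back to Murota and Poljak (1990). The known polynomial-time tests restrict the state matrix, for instance to be generically diagonalizable. We prove that, for every fixed number of outputs, SOC is decidable in deterministic polynomial time with no restriction on the state and input patterns. More generally, the total number of outputs may be arbitrary, provided that boundedly many of them read each *defective cluster*, a part of the network on which the uncontrollable dynamics is not diagonalizable. Generically diagonalizable systems have no such cluster. The degree of the polynomial grows with the bound, so the unrestricted problem is not settled here. The proof rests on a sharp localization theorem. In an input-reachable network, a linear relation among $q$ states that holds on the generic controllable subspace is carried by a subnetwork whose number of external in-neighbors plus number of vertex-disjoint cycles is at most $q-1$. For a fixed number of outputs, we also construct output controllable integer weights and solve the minimal actuator placement problem in deterministic polynomial time.

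**Keywords:** Output controllability, structured systems, generic diagonalizability, actuator placement, graph theory

## 1 Introduction

Many applications require steering only a few designated variables of a large network. The relevant property is output controllability (Kreindler and Sarachik, 1964), also called target controllability when the outputs are individual states (Gao et al., 2014). Since the wiring of a network is usually known better than its weights, one asks whether the property holds for almost all weights. This is structural output controllability (SOC).

When all states are outputs, Lin (1974) answered this question by a graph condition, and Hosoe (1980) found the generic dimension of the controllable subspace. Projecting that subspace onto some of the coordinates turned out to be much harder. Murota and Poljak (1990) gave graph-theoretic upper and lower bounds, and left open whether SOC can be verified efficiently. Substituting random weights gives a randomized test, so the question concerns deterministic algorithms. The difficulty is that one weight acts at many different times, so that the contributions of different walks can cancel identically. This already happens with four outputs (Example 1), and even for few outputs the minors to be tested can have exponentially many terms.

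Exact tests have therefore been obtained by restricting the network. They cover directed trees with one input (Gao et al., 2014), undirected networks with symmetric weights (Li et al., 2021), and targets with self-loops (Montanari et al., 2023). The closest work is that of Zhang, Fernando and Darouach (2024). They reduce SOC to a flow problem whenever a certain rank equality holds, and prove that it holds for every generically diagonalizable state matrix. Their equality says that every obstruction to controllability is an eigenvector. It excludes obstructions that come from longer Jordan chains. To our knowledge, no deterministic polynomial-time test has been published that handles arbitrary networks for each fixed number of outputs.

In this paper, we treat Jordan chains of any length in arbitrary networks with independent weights. The main contributions are as follows.

- Firstly, we localize the obstructions. In an input-reachable network, the Jordan chain of a relation among $q$ states is supported on a set $S$ with $|\partial S|+c(S)\le q-1$. Here $\partial S$ is the set of external in-neighbors of $S$, and $c(S)$ is the largest number of disjoint cycles in $S$. The inequality is sharp (Theorem 1 and Example 2).
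- Secondly, we decide in deterministic polynomial time, for every fixed $q$, whether $q$ given states of an arbitrary network can be steered (Theorem 2).
- Thirdly, we introduce an efficiently computable index $\kappa$, the largest generic rank of the output matrix on a defective cluster. We compute the generic dimension of the output controllable subspace in polynomial time for every fixed $\kappa$ (Theorem 3). The index never exceeds the number of outputs, and it is zero on the class of Zhang, Fernando and Darouach.
- Lastly, for every fixed number $p$ of outputs, we construct in polynomial time an output controllable realization of any SOC system, with weights in $\{0,\dots,p\}$. We also solve the minimal actuator placement problem for fixed $p$ (Theorems 4 and 5).

The localization theorem is the main new ingredient. Its proof uses Gauss norms of polynomials, in the way they are used to compare heights in Diophantine geometry. To turn it into an algorithm, we use the theorem of Reed et al. (1996) on disjoint directed cycles and the basis-propagation method of Raz and Shpilka (2005). The exponents of our running times are large, and the algorithms are not meant to compete with random substitution in practice.

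The rest is organized as follows. Section 2 collects the tools, and Section 3 reformulates SOC. Section 4 proves the localization theorem. Section 5 treats networks with a small feedback vertex set, and Section 6 gives the verification algorithms. Section 7 deals with design problems, and Section 8 concludes.

**Notations:** We write $[n]=\{1,\dots,n\}$. The submatrix of $M$ with rows $S_1$ and columns $S_2$ is $M(S_1,S_2)$, and a colon selects all rows or columns. The support of a vector $z$ is $\operatorname{supp}z$. Running times count bit operations.

## 2 Preliminaries

This section fixes the terminology and states the results that we quote.

**Graph-theoretic terminologies:** Paths and cycles are directed, a self-loop is a cycle, and "disjoint" means vertex-disjoint. A *feedback vertex set* is a set of vertices whose removal leaves no cycle.

**Lemma 1** (Reed et al., 1996). There is a computable nondecreasing function $g\ge1$ such that every digraph without $k$ disjoint cycles has a feedback vertex set of size at most $g(k)$.

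We fix such a function $g$ throughout.

**Structured system theory:** Consider the system
$$\dot x=Ax+Bu,\qquad y=Cx,$$
with patterns $\bar A\in\{0,*\}^{n\times n}$, $\bar B\in\{0,*\}^{n\times m}$ and $\bar C\in\{0,*\}^{p\times n}$. Each $*$ is an independent parameter. A *realization* gives the parameters real values, possibly zero. The *generic rank* $\operatorname{grank}$ of a matrix of polynomials in the parameters is its rank for almost all realizations. It equals the rank over the field of rational functions in the parameters. We put $N=n+m+p$, with $p=0$ when no output matrix is given.

The digraph $\mathcal G(\bar A,\bar B)$ has a set $X$ of state vertices, identified with $[n]$, and a set $U$ of input vertices. It has an edge $j\to v$ for each $\bar A_{vj}=*$ and an edge $u\to v$ for each $\bar B_{vu}=*$. A state is *input-reachable* if some path leads to it from $U$. Let
$$Q(A,B)=[B,AB,\dots,A^{n-1}B].$$

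**Lemma 2.**

(i) (Hosoe and Matsumoto, 1979.) If all states are input-reachable, then almost all realizations satisfy $\operatorname{rank}[A-sI,B]=n$ for every $s\in\mathbb C\setminus\{0\}$.

(ii) (Hosoe, 1980; Murota and Poljak, 1990, Theo. 6.) For every structured pair, $\operatorname{grank}Q(\bar A,\bar B)$ can be computed in polynomial time.

**Algebraic tools:** An *absolute value* on a field $\mathbb K$ will always be non-archimedean. It is *trivial* on a subfield if it equals $1$ on the nonzero elements of that subfield. Its *residue field* is $\{a:|a|\le1\}/\{a:|a|<1\}$. The *Gauss norm* $\|f\|$ of $f\in\mathbb K[t]$ is the largest absolute value of a coefficient of $f$. We use three classical facts.

- **(F1)** The Gauss norm is multiplicative: $\|f_1f_2\|=\|f_1\|\,\|f_2\|$ (Bombieri and Gubler, 2006, Sec. 1.6).
- **(F2)** Let $\mathbb F\subseteq\mathbb K$ be fields and $a\in\mathbb K$. If $|a|\le1$ for every absolute value on $\mathbb K$ that is trivial on $\mathbb F$, then $a$ is algebraic over $\mathbb F$. Indeed, for transcendental $a$, the formula $|f(a)|=2^{\deg f}$ defines an absolute value on $\mathbb F(a)$, and absolute values extend to extension fields (Lang, 2002, Ch. XII).
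- **(F3)** Consider finitely many polynomials in $\mathbb Q[y,\alpha_1,\beta_1,\dots,\alpha_c,\beta_c]$, where $y$ is a vector of variables, each homogeneous in every pair $(\alpha_i,\beta_i)$. There are $R_1,\dots,R_r\in\mathbb Q[y]$ with the following property. For every algebraically closed field $\Omega\supseteq\mathbb Q$ and every value $y_0$ of $y$ over $\Omega$, the polynomials have a common zero with $y=y_0$ and all $(\alpha_i,\beta_i)\ne(0,0)$, if and only if all $R_j(y_0)$ vanish. This is the main theorem of elimination theory for a product of projective lines (Eisenbud, 1995, Ch. 14).

## 3 SOC and steerable sets

The triple $(\bar A,\bar B,\bar C)$ is SOC if it has an output controllable realization, that is, if $\operatorname{grank}\bar CQ(\bar A,\bar B)=p$.

From now on, the parameters $\theta$ of $(\bar A,\bar B)$ are indeterminates and $\mathbb K=\mathbb Q(\theta)$. Unless a realization is specified, $A$, $B$ and $Q=Q(A,B)$ are matrices over $\mathbb K$.

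A state that is not input-reachable gives a zero row in every $A^kB$, and deleting all such states does not change the other rows. We therefore delete them, together with their columns of $\bar C$, and **assume that all states are input-reachable**.

**Definition 1.** A set $T\subseteq X$ is *steerable* if the rows of $Q(T,:)$ are linearly independent over $\mathbb K$. A *relation* is a nonzero vector $z\in\mathbb K^{1\times n}$ with $zQ=0$.

Thus $T$ is steerable exactly when it contains the support of no relation. A standard scaling argument reduces general outputs to sets of states.

**Lemma 3.** The number $\operatorname{grank}\bar CQ(\bar A,\bar B)$ is the largest size of a steerable set $T$ with $\operatorname{grank}\bar C(:,T)=|T|$.

**Proof:** Let $D=\operatorname{diag}(d_1,\dots,d_n)$ consist of new indeterminates. The pair $(DAD^{-1},DB)$ has the same pattern as $(A,B)$, and its nonzero entries are still algebraically independent. Its controllability matrix is $DQ$. Hence $CQ$ and $CDQ$ have the same rank. By the Cauchy–Binet formula, a minor of $CDQ$ has the form
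$$\sum_T\det C(I,T)\,\det Q(T,J)\prod_{v\in T}d_v .$$
It is nonzero exactly when one of its terms is nonzero. $\square$

To a row vector $z$ we attach the power series
$$P^z(t)=z(I-tA)^{-1}=\sum_{k\ge0}t^kzA^k.$$
By the Cayley–Hamilton theorem, $zQ=0$ if and only if $P^zB=0$. In other words, a nonzero $z$ is a relation exactly when the equations
$$P(I-tA)=z,\qquad PB=0 \tag{1}$$
have a power series solution $P$, which is then $P^z$.

**Lemma 4.** If $z$ is a relation, then $zA^n=0$. Hence the entries of $P^z$ are polynomials in $t$.

**Proof:** Take a realization as in Lemma 2(i). The complex left null space of $Q(A,B)$ is invariant under $A$. Every left eigenvector in it annihilates $B$, and so has eigenvalue zero. Thus $A$ is nilpotent on this space, and $\operatorname{rank}[Q,A^n]=\operatorname{rank}Q$. This equality holds for almost all realizations, and therefore over $\mathbb K$. $\square$

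So $z,zA,zA^2,\dots$ is a left Jordan chain for the eigenvalue zero. If $zA=0$, then $z[A,B]=0$, and a maximum matching detects the dependence. Longer chains can be invisible to matchings and flows. The next example illustrates this phenomenon, which goes back to Murota and Poljak (1990).

**Example 1.** Take one input $u$ and eight states, with edges
$$u\to1\to2\to3,\quad 1\to4,\quad 2\to4,\quad 1\to5,\quad 3\to5,\quad 4\to6\to7,\quad 5\to8 .$$
Let $T=\{4,5,7,8\}$. The rows $[A,B](T,:)$ are independent. Moreover, the walks $(u,1,4)$, $(u,1,5,8)$, $(u,1,2,3,5)$ and $(u,1,2,4,6,7)$, timed to end together, never occupy the same vertex at the same time.

Nevertheless $T$ is not steerable. Up to nonzero factors from $\mathbb K$, the entries of $(I-tA)^{-1}B$ at $4,7,5,8$ are $t\varphi$, $t^3\varphi$, $t\psi$, $t^2\psi$, where $\varphi=a_0+a_1t$ and $\psi=b_0+b_2t^2$. They satisfy
$$b_0\,t\varphi+b_2\,t^3\varphi-a_0\,t\psi-a_1\,t^2\psi=t(\psi\varphi-\varphi\psi)=0 .$$

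## 4 Characterizations of the obstructions to SOC

In this section, we show that a relation among few states lives behind a small cut, in a part of the network with few disjoint cycles.

For $S\subseteq X$, let $\partial S$ be the set of vertices in $(X\cup U)\setminus S$ that have an edge into $S$. Let $c(S)$ be the largest number of disjoint cycles in the subgraph induced by $S$. The *local system* of $S$ is the pair
$$A_S=A(S,S),\qquad B_S=[A,B](S,\partial S).$$
It treats every vertex of $\partial S$ as an independent input.

**Definition 2.** The *carrier* of a relation $z$ is the set $\{v\in X:P^z_v\ne0\}$, that is, the union of the supports of $z,zA,zA^2,\dots$.

The next lemma says that weights chosen on disjoint cycles cannot cause cancellation in all coefficients of the characteristic polynomial at once.

**Lemma 5.** Let $\mathcal C_1,\dots,\mathcal C_c$ be disjoint cycles in the subgraph induced by $S$, and let $\lambda_i$ be the parameter of one edge of $\mathcal C_i$. Let $y$ collect the other parameters of $A_S$, and put $\chi(t)=\det(I-tA_S)$. Then every absolute value on $\mathbb K$ that is trivial on $\mathbb Q(y)$ satisfies
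$$\|\chi\|=\prod_{i=1}^c\max\{1,|\lambda_i|\}. \tag{2}$$

**Proof:** Each $\lambda_i$ occurs in one entry of $A_S$. So $\chi=\sum_{J\subseteq[c]}\chi_J\prod_{i\in J}\lambda_i$ with $\chi_J\in\mathbb Z[y,t]$. Define
$$\chi^h(y,\alpha,\beta;t)=\sum_{J\subseteq[c]}\chi_J\prod_{i\in J}\alpha_i\prod_{i\notin J}\beta_i .$$
Apply (F3) to the coefficients of the powers of $t$ in $\chi^h$, and let $R_1,\dots,R_r$ be the resulting polynomials.

Let $y_0$ give the value $1$ to the remaining edges of $\mathcal C_1,\dots,\mathcal C_c$, and the value $0$ to all other edges. If $\ell_i\ge1$ is the length of $\mathcal C_i$, then
$$\chi^h(y_0,\alpha,\beta;t)=\prod_{i=1}^c\big(\beta_i-\alpha_it^{\ell_i}\big).$$
This is a nonzero polynomial in $t$ whenever all $(\alpha_i,\beta_i)\ne(0,0)$. Hence some $R_j$ is not the zero polynomial.

Now fix the absolute value, and let $\Omega$ be an algebraic closure of its residue field. Since the absolute value is trivial on $\mathbb Q(y)$, reduction embeds $\mathbb Q(y)$ in $\Omega$. Thus $R_j(y)\ne0$ in $\Omega$. Put
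$$(\alpha_i,\beta_i)=\begin{cases}(\lambda_i,1)&\text{if }|\lambda_i|\le1,\\ (1,1/\lambda_i)&\text{otherwise.}\end{cases}$$
Each pair reduces to a nonzero pair over $\Omega$. The coefficients of $\chi^h(y,\alpha,\beta;t)$ have absolute value at most $1$, and by (F3) their reductions do not all vanish. So this polynomial has Gauss norm $1$. It equals $\chi\prod_i\beta_i$, which gives (2). $\square$

**Theorem 1** (Localization). Suppose that all states are input-reachable. Let $z$ be a relation with support $T$ and carrier $S$. Then:

(a) $T\subseteq S$, and every vertex of $S$ has a path to $T$ inside $S$;

(b) $T$ is not steerable in the local system of $S$;

(c) $|\partial S|+c(S)\le|T|-1$.

**Proof:** Write $P=P^z$, and let $P_S$ and $z_S$ be the restrictions to $S$.

(a) Since $P(0)=z$, we have $T\subseteq S$. For $j\in S$, let $k(j)$ be the least $k$ with $(zA^k)_j\ne0$. If $j\notin T$, then $k(j)\ge1$, and $j$ has an out-neighbor $v$ with $(zA^{k(j)-1})_v\ne0$. So $v\in S$ and $k(v)<k(j)$. Induction on $k(j)$ gives the path.

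(b) Both $P$ and $z$ vanish outside $S$. Hence (1) becomes
$$P_S(I-tA_S)=z_S,\qquad P_SB_S=0. \tag{3}$$
This says that $z_S$ is a relation of the local system.

(c) Let $c=c(S)$, and take disjoint cycles $\mathcal C_1,\dots,\mathcal C_c$ in $S$. On each $\mathcal C_i$ choose an edge, with head $v_i$ and parameter $\lambda_i$. For each $w\in\partial S$ choose an edge from $w$ into $S$, with parameter $\mu_w$. These are $c+|\partial S|$ distinct parameters. Let $\mathbb F_0$ be the field generated over $\mathbb Q$ by all the other parameters. Then $\mathbb K$ has transcendence degree $c+|\partial S|$ over $\mathbb F_0$.

Scale $z$ so that one of its entries is $1$, and let $\mathbb F\subseteq\mathbb K$ be generated over $\mathbb F_0$ by the entries of $z$. Its transcendence degree over $\mathbb F_0$ is at most $|T|-1$. It therefore suffices to prove that every $\lambda_i$ and every $\mu_w$ is algebraic over $\mathbb F$.

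*The cycle parameters.* Let $\chi=\det(I-tA_S)$. By (3) and Cramer's rule, $\chi P_{v_i}$ is the determinant obtained from $I-tA_S$ by replacing row $v_i$ with $z_S$. The parameter $\lambda_i$ lies in the replaced row, and no $\mu_w$ occurs in $A_S$. Expanding this determinant gives
$$\chi P_{v_i}=\sum_{J\subseteq[c]\setminus\{i\}}f_J(t)\prod_{l\in J}\lambda_l,\qquad f_J\in\mathbb F[t].$$
Take any absolute value on $\mathbb K$ that is trivial on $\mathbb F$. The ultrametric inequality yields
$$\|\chi P_{v_i}\|\le\prod_{l\ne i}\max\{1,|\lambda_l|\}.$$
By Lemma 4, $P_{v_i}$ is a polynomial. So (F1) and Lemma 5 apply, and they give
$$\|P_{v_i}\|\cdot\max\{1,|\lambda_i|\}\le1. \tag{4}$$

Since $v_i\in S$, the polynomial $P_{v_i}$ has a nonzero coefficient $\gamma$. By (4), both $|\gamma|\le1$ and $|\gamma\lambda_i|\le1$ hold for every absolute value that is trivial on $\mathbb F$. By (F2), $\gamma$ and $\gamma\lambda_i$ are algebraic over $\mathbb F$. Hence so is $\lambda_i$.

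*The boundary parameters.* The coefficients $z_SA_S^k$ of $P_S$ have their entries in $\mathbb F'=\mathbb F(\lambda_1,\dots,\lambda_c)$, which is algebraic over $\mathbb F$. Let $w\to v$ be the edge chosen for $w\in\partial S$. Column $w$ of $P_SB_S=0$ reads
$$\mu_wP_v+\sum_{v'\in S\setminus\{v\}}(B_S)_{v'w}P_{v'}=0 .$$
The entries $(B_S)_{v'w}$ lie in $\mathbb F_0$, and $P_v\ne0$. Therefore $\mu_w\in\mathbb F'$, which completes the proof. $\square$

**Corollary 1.** Suppose that all states are input-reachable, and let $T_0\subseteq X$. The following statements are equivalent:

(i) $T_0$ is not steerable.

(ii) There are a nonempty $T\subseteq T_0$ and a set $S\subseteq X$ satisfying (a), (b) and (c) of Theorem 1.

(iii) There are sets $T\subseteq T_0$ and $S\supseteq T$ such that $T$ is not steerable in the local system of $S$.

**Proof:** Theorem 1 gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is trivial. Under (iii), equations (3) have a solution with $z_S\ne0$ supported in $T$. Extending $P_S$ and $z_S$ by zeros gives a solution of (1), and hence (i). $\square$

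In Example 1, the carrier is $S=\{2,\dots,8\}$, with $\partial S=\{1\}$ and $c(S)=0$. The next example shows that the bound in (c) is attained for all positive values of its two terms.

**Example 2.** Let $b,c\ge1$, and take inputs $u_1,\dots,u_b$. Form the two paths
$$u_1\to x_1\to\cdots\to x_{2c},\qquad u_1\to w_1\to\cdots\to w_c ,$$
and put self-loops with weights $a_1,\dots,a_c$ on $x_1,\dots,x_c$. For $2\le i\le b$, add a state $r_i$ and the edges $u_i\to r_i$ and $u_i\to w_c$. Let
$$T=\{x_c,\dots,x_{2c},\,w_c,\,r_2,\dots,r_b\},$$
so that $|T|=b+c+1$.

Put $\chi=\prod_i(1-a_it)$. Up to constant factors, the responses of $x_{c+k}$ and $w_c$ to $u_1$ in $(I-tA)^{-1}B$ are $t^{c-1+k}/\chi$ and $t^{c-1}$. A combination of $x_c,\dots,x_{2c}$ given by the coefficients of $\chi$ cancels the response of $w_c$ to $u_1$. The states $r_i$ cancel its responses to the other inputs. This gives a relation with support $T$.

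Solving (1) backwards along the two paths shows that the carrier is all of $X$. In particular, for $i\le c$, the entry $P_{x_i}$ is a nonzero constant multiple of $t^{c-i}\prod_{l<i}(1-a_lt)$. Thus $|\partial S|+c(S)=b+c=|T|-1$.

**Remark 1.** The theorem of Hosoe and Matsumoto says that a relation must annihilate every nonzero mode. Theorem 1 counts the cost: each of a family of disjoint cycles in the carrier uses up one coefficient of the relation. For example, if all targets have self-loops, then $c(S)\ge|T|$, so no relation exists among them. This recovers the criterion of Montanari et al. (2023) for such targets. The theorem bounds neither the size of the carrier nor the length of the chain.

## 5 A steerability test for networks with a small feedback vertex set

In this section, we give the test that will be applied to local systems. It adapts the basis-propagation method of Raz and Shpilka (2005), and it does not need input-reachability.

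**Proposition 1.** Suppose that a structured pair $(\bar A,\bar B)$ is given together with a set $T$ of $q\ge1$ states and a feedback vertex set $\Phi\subseteq X$ of size $f$. In deterministic time $N^{O(q(f+1))}$, one can decide whether $T$ is steerable. If it is, one can also find a realization with entries in $\{0,\dots,q\}$ for which $Q(T,:)$ has rank $q$.

**Proof:** Let $M(t)=\operatorname{adj}(I-tA)\,B$, so that $\sum_kt^kA^kB=M(t)/\det(I-tA)$. Form the matrix with $q$ rows that lists all coefficients of $M(t)(T,:)$. It has the same left null space as $Q(T,:)$, both over $\mathbb K$ and in every realization. So we must find a point at which one of its $q\times q$ minors $\Delta(\theta)$ is nonzero, if there is one. Every entry of $M$ has degree at most one in each parameter. Hence every $\Delta$ has degree at most $q$ in each parameter.

*Step 1: opening the cycles.* For each $v\in\Phi$, add a copy $v'$, and redirect to $v'$ all edges entering $v$. Let $\Phi'$ be the set of copies. The new digraph, inputs included, is acyclic and has $N'\le2N$ vertices. Order its edges $e_1,\dots,e_L$ so that every edge entering a vertex precedes every edge leaving that vertex.

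Let $\theta_k$ be the parameter of $e_k$, and let $E_k$ be the matrix unit whose row is the head and whose column is the tail of $e_k$. Define
$$H_k=(I+t\theta_kE_k)\cdots(I+t\theta_1E_1),\qquad H=H_L .$$
The entry $H_k(v,w)$ is the sum of the weights of all paths from $w$ to $v$ that use only $e_1,\dots,e_k$, where $e_l$ has weight $t\theta_l$. Its degree in $t$ is less than $N'$. So $H_k$ is described by $N'^3$ coefficients.

Cutting the walks of the original digraph at their visits to $\Phi$ gives, for $v\in X$ and $u\in U$,
$$t\,[(I-tA)^{-1}B]_{vu}=H(v,u)+H(v,\Phi)\big(I-H(\Phi',\Phi)\big)^{-1}H(\Phi',u).$$
The block of $I-tA$ indexed by $X\setminus\Phi$ has determinant $1$, and its Schur complement is $I-H(\Phi',\Phi)$. Thus $\det(I-tA)=\det(I-H(\Phi',\Phi))$, and
$$t\,M_{vu}=\det\begin{bmatrix}I-H(\Phi',\Phi)&-H(\Phi',u)\\ H(v,\Phi)&H(v,u)\end{bmatrix}.$$
Consequently, every $\Delta$ is a polynomial of degree at most $d=q(f+1)$ in the coefficients of $H$.

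*Step 2: propagating a basis.* For $a\in\mathbb Z^k$, let $\rho_k(a)$ be the vector of all monomials of degree at most $d$ in the coefficients of $H_k$, evaluated at $(\theta_1,\dots,\theta_k)=a$. Its length is at most $(N'^3+1)^d$.

Let $\Lambda_0$ consist of the empty tuple. Given $\Lambda_{k-1}$, consider the candidates $a\in\Lambda_{k-1}\times\{0,\dots,q\}$. Choose a subset $\Lambda_k$ of them whose vectors $\rho_k(a)$ form a basis of the span of the vectors of all candidates.

Suppose $\Delta\ne0$. We claim that, for every $k$, some $a\in\Lambda_k$ leaves a nonzero polynomial $\Delta(a,\theta_{k+1},\dots,\theta_L)$. This is clear for $k=0$. If it holds for $k-1$, then some candidate at step $k$ has the property, because $\Delta$ has degree at most $q$ in $\theta_k$. Now
$$H=(I+t\theta_LE_L)\cdots(I+t\theta_{k+1}E_{k+1})\,H_k .$$
So $\Delta(a,\theta_{k+1},\dots,\theta_L)$ is the image of $\rho_k(a)$ under a $\mathbb Q$-linear map that does not depend on $a$. This map is nonzero on the vector of some candidate, and hence on one of the basis vectors. This proves the claim.

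It follows that $T$ is steerable if and only if $Q(T,:)$ has rank $q$ at some point of $\Lambda_L$. We check this directly.

*Step 3: running time.* Each $\Lambda_k$ has $N^{O(d)}$ elements. At integer points of $[0,q]^k$, the coefficients of $H_k$ are at most $(2q)^{N'}$, because an acyclic digraph on $N'$ vertices has at most $2^{N'}$ paths. So all vectors have entries of polynomial bit length, and exact Gaussian elimination takes time $N^{O(d)}$. $\square$

## 6 Polynomial-time verification of SOC

In this section, we combine the preceding results. We first treat a bounded number of target states, and then allow many outputs.

### 6.1 A fixed number of targets

> **Algorithm 1: Testing whether a set of states is steerable**
>
> **Input:** $(\bar A,\bar B)$ and a set $T_0$ of $q\ge1$ states.
>
> 1. If a state of $T_0$ is not input-reachable, return "not steerable". Otherwise delete the states that are not input-reachable.
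> 2. For every nonempty $T\subseteq T_0$ and every $Z\subseteq X\setminus T$ with $|Z|<q$, do the following.
>    - Let $S$ be the set of states that have a path to $T$ containing no vertex of $Z$.
>    - Search exhaustively for a feedback vertex set of size at most $g(q)$ in the subgraph induced by $S$.
>    - If there is one, apply Proposition 1 to $T$ in the local system of $S$. If $T$ is not steerable there, return "not steerable".
> 3. Return "steerable".

**Theorem 2.** For every structured pair and every set $T_0$ of $q\ge1$ states, Algorithm 1 decides whether $T_0$ is steerable in deterministic time $N^{O(q\,g(q))}$.

**Proof:** A negative answer in Step 1 is clearly correct. A negative answer in Step 2 is correct by Corollary 1.

Conversely, suppose that $T_0$ passes Step 1 and is not steerable. Take $T$ and $S$ from Corollary 1(ii), and put $Z=\partial S\cap X$. By (c), $|Z|<q$. By (a), every vertex of $S$ has a path to $T$ avoiding $Z$. Every path from a state outside $S$ to $T$ enters $S$ from a vertex of $Z$. So the pair $(T,Z)$ produces exactly the set $S$. Since $c(S)<q$, Lemma 1 provides the required feedback vertex set. By (b), the algorithm then answers "not steerable".

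There are $N^{O(q)}$ pairs $(T,Z)$. For each of them, the search takes time $N^{O(g(q))}$, and Proposition 1 takes time $N^{O(q\,g(q))}$. $\square$

### 6.2 Few outputs on each defective cluster

Call a state *constrained* if it lies in the support of some relation. Equivalently, its unit vector $I(:,v)$ does not belong to the column space of $Q$. In the terminology of Zhang, Fernando and Darouach (2024, Lem. 2), these are the states that are not structurally functionally observable in the dual system $(\bar A^{\top},\bar B^{\top})$. The column space of $Q$ is $A$-invariant. So $v$ is constrained exactly when adding an input that acts only on $v$ increases $\operatorname{grank}Q$, which can be checked by Lemma 2(ii).

Join two constrained states if one is an in-neighbor of the other, or if they have a common in-neighbor in $X\cup U$. The connected components of this undirected graph are the *clusters*. Let $\mathcal K$ be the left null space of $Q$. For a cluster $\Gamma$, let $\mathcal K_\Gamma$ consist of the vectors of $\mathcal K$ that are supported in $\Gamma$.

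**Lemma 6.** We have $\mathcal K=\bigoplus_\Gamma\mathcal K_\Gamma$. Each $\mathcal K_\Gamma$ is invariant under $z\mapsto zA$, and
$$\dim\mathcal K_\Gamma=n-\operatorname{rank}Q\big(A,[B,I(:,X\setminus\Gamma)]\big). \tag{5}$$

**Proof:** Let $z\in\mathcal K$. All vectors $zA^k$ lie in $\mathcal K$, so $P^z$ is supported on the constrained states. Each scalar equation in (1) belongs to a vertex $w$, and involves only the entries of $P$ and $z$ at $w$ and at its out-neighbors. The constrained states among these lie in a single cluster.

Hence (1) remains true when the entries of $P^z$ and $z$ outside a given cluster $\Gamma$ are replaced by zero. So the restriction of $z$ to $\Gamma$ lies in $\mathcal K_\Gamma$, and its whole series is supported in $\Gamma$. This proves the decomposition and the invariance. It also shows that $\mathcal K_\Gamma$ consists of the vectors $z$ with $P^z[B,I(:,X\setminus\Gamma)]=0$, which gives (5). $\square$

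**Definition 3.** A cluster $\Gamma$ is *defective* if the map $z\mapsto zA$ on $\mathcal K_\Gamma$ is not diagonalizable. We put
$$\kappa=\max\{\operatorname{grank}\bar C(:,\Gamma):\ \Gamma\text{ is a defective cluster}\},$$
with $\kappa=0$ if there is no defective cluster.

This map is nilpotent by Lemma 4. So $\Gamma$ is not defective exactly when $z[A,B]=0$ for all $z\in\mathcal K_\Gamma$. Conversely, every vector supported in $\Gamma$ with $z[A,B]=0$ lies in $\mathcal K_\Gamma$. Therefore
$$\Gamma\text{ is defective}\iff\dim\mathcal K_\Gamma>|\Gamma|-\operatorname{grank}[\bar A,\bar B](\Gamma,:). \tag{6}$$

**Theorem 3.** For every structured triple $(\bar A,\bar B,\bar C)$, the index $\kappa$ can be computed in polynomial time. The number $\operatorname{grank}\bar CQ(\bar A,\bar B)$ can be computed, and hence SOC can be decided, in deterministic time
$$N^{O(1+\kappa\,g(\kappa))}.$$
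Since $\kappa\le p$, SOC is decidable in deterministic polynomial time for every fixed number of outputs.

**Proof:** The rank in (5) does not change when the added columns are scaled by new parameters, so Lemma 2(ii) computes it. The generic ranks in (6) and in Definition 3 are sizes of maximum matchings. Thus the clusters, their types and $\kappa$ are found in polynomial time.

The steerable sets are the independent sets of a matroid on $X$. By Lemma 6, a set $T$ is steerable if and only if $T\cap\Gamma$ is steerable for every cluster $\Gamma$. So this matroid is the direct sum of its restrictions to the clusters and a free matroid on the unconstrained states. Truncate the summand of each defective cluster to rank at most $\kappa$, and call the resulting matroid $\mathcal M_1$. Let $\mathcal M_2$ be the matroid in which $T$ is independent when $\operatorname{grank}\bar C(:,T)=|T|$.

An independent set of $\mathcal M_2$ meets each defective cluster in at most $\kappa$ states. So the truncation removes no common independent set. By Lemma 3, the desired rank is the largest size of a common independent set of $\mathcal M_1$ and $\mathcal M_2$. The matroid intersection algorithm (Edmonds, 1970; see Schrijver, 2003, Ch. 41) finds such a set with polynomially many independence tests.

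Independence in $\mathcal M_2$ is a matching problem. Independence in $\mathcal M_1$ is tested cluster by cluster.

- If $\Gamma$ is not defective, then $T\cap\Gamma$ is steerable exactly when $[\bar A,\bar B](T\cap\Gamma,:)$ has full generic row rank. This is again a matching problem.
- If $\Gamma$ is defective, we reject when $|T\cap\Gamma|>\kappa$. Otherwise we apply Theorem 2 to $T\cap\Gamma$, unless it is empty.

This gives the stated running time. $\square$

**Remark 2.** Theorem 3 of Zhang, Fernando and Darouach (2024) assumes that $\operatorname{grank}[\bar A,\bar B]=\operatorname{grank}Q(\bar A,\bar B)$ on the input-reachable part. Their Corollary 4 shows that generic diagonalizability implies this equality. The equality says that $\mathcal K$ is the left null space of $[A,B]$, that is, that no cluster is defective. So their class has $\kappa=0$, whatever the number of outputs.

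The index can also be positive and small while $p$ is large. Take $k$ copies of Example 1, each with its own input and with four outputs reading only that copy. Add arbitrary edges whose heads are copies of state $1$. These heads are unconstrained, so each cluster lies within one copy. Here $p=4k$ and $\kappa\le4$.

**Remark 3.** The function $g$ of Reed et al. grows very quickly. A recent preprint of Campos et al. (2026, Cor. 14.5) shows that $g$ can be taken to be a polynomial. With that result, the exponent in Theorem 3 is polynomial in $\kappa$. None of our statements depends on this improvement.

## 7 The weight assignment and minimal actuator placement problems

### 7.1 Constructing an output controllable realization

Algorithm 1 can certify steerability without producing weights for the whole network. To obtain weights, we show that only few disjoint cycles are ever needed. Note that adding edges preserves steerability, because setting a parameter to zero cannot increase a rank.

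**Proposition 2.** Let $T$ be a steerable set of $p\ge1$ states in a system digraph $\mathcal H$. Suppose that deleting any one edge of $\mathcal H$ destroys the steerability of $T$. Then $\mathcal H$ has at most $p(2p-1)$ disjoint cycles.

**Proof:** An edge whose tail is a state that is not input-reachable could be deleted. So, after removing isolated states, all states are input-reachable. Fix a spanning forest rooted at the inputs. Let $\mathcal C_1,\dots,\mathcal C_c$ be disjoint cycles. On each $\mathcal C_i$ choose an edge $e_i$ outside the forest, and let $v_i$ be its head.

We use the following observation: if $P_v=0$, then the equations (1) do not involve the weights of the edges entering $v$.

All states of $\mathcal H-e_i$ are input-reachable, and $T$ is not steerable there. Let $z^i$ be a relation of $\mathcal H-e_i$ supported in $T$, with series $P^i$ and carrier $S_i$. We have $v_i\in S_i$, since otherwise $z^i$ would be a relation of $\mathcal H$ by the observation.

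Let $l\ne i$ and $v_l\in S_i$. Then $\mathcal C_l$ either lies in $S_i$ or contains a vertex of $\partial S_i$, where the boundary is taken in $\mathcal H-e_i$. The cycles are disjoint. So, by Theorem 1(c), there are at most $p-1$ such indices $l$ for each $i$.

Say that distinct indices $i$ and $l$ *conflict* if $v_l\in S_i$ or $v_i\in S_l$. Among any $r$ indices there are at most $(p-1)r$ conflicts, so one of them conflicts with at most $2p-2$ of the others. A greedy choice gives a conflict-free set $J$ with $|J|\ge c/(2p-1)$.

Let $A'$ be the state matrix after deleting all edges $e_l$ with $l\in J$. By the observation, $P^i=z^i(I-tA')^{-1}$ for every $i\in J$. For $l\in J$, consider the $\mathbb K$-linear map
$$z\mapsto\big[z(I-tA')^{-1}\big]_{v_l}.$$
It is nonzero at $z^l$ and zero at every other $z^i$ with $i\in J$. Hence the vectors $z^i$, $i\in J$, are linearly independent. They are all supported in $T$, so $|J|\le p$. Thus $c\le p(2p-1)$. $\square$

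**Theorem 4.** Let $(\bar A,\bar B,\bar C)$ be SOC with $p$ outputs. An output controllable realization with all entries in $\{0,\dots,p\}$ can be found in deterministic time $N^{O(p\,g(2p^2))}$.

**Proof:** The algorithm of Theorem 3 gives a steerable set $T$ of size $p$ with $\operatorname{grank}\bar C(:,T)=p$. Give the value $1$ to the entries of a perfect matching in $\bar C(:,T)$, and the value $0$ to the rest of $\bar C$.

Go through the edges of $\mathcal G(\bar A,\bar B)$ once. Delete an edge whenever Algorithm 1 confirms that $T$ stays steerable without it. The remaining digraph satisfies the hypothesis of Proposition 2, so it has fewer than $2p^2$ disjoint cycles. By Lemma 1, exhaustive search finds a feedback vertex set of size at most $g(2p^2)$. Proposition 1 then provides weights for the remaining edges such that $Q(T,:)$ has rank $p$. The deleted edges get weight zero. $\square$

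### 7.2 Minimal actuator placement for SOC

Let $(\bar A,\bar C)$ be given, together with $m$ available inputs. Let $\mathcal B\subseteq\{0,*\}^{n\times m}$ be a family of admissible input patterns, each with a cost. We assume that replacing a $*$ by $0$ preserves admissibility and does not increase the cost. We also assume that admissibility and cost can be evaluated in polynomial time.

**Theorem 5.** Under these assumptions, and for every fixed $p$, one can find in deterministic polynomial time a pattern $\bar B\in\mathcal B$ of least cost such that $(\bar A,\bar B,\bar C)$ is SOC, or decide that none exists.

**Proof:** Let $\bar B$ be feasible, and take a nonzero $p\times p$ minor of $CQ(A,B)$. It is homogeneous of degree $p$ in the entries of $B$. Choose one of its monomials, and replace by zero all entries of $\bar B$ that do not occur in it. The minor stays nonzero. (Han et al., 2026, use the same argument for full-state controllability.)

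So if a feasible pattern exists, then some optimal pattern has at most $p$ free entries. There are at most $(nm+1)^p$ such patterns, and each can be tested by Theorem 3. $\square$

**Remark 4.** Take $m=p$, and let the cost be the number of nonzero columns. If all patterns are admissible, this is Problem $\mathcal P_2$ of Zhang, Fernando and Darouach (2024), which they solve for generically diagonalizable $\bar A$ and arbitrary $p$. Theorem 5 solves it for arbitrary $\bar A$ and fixed $p$. It also covers inputs that act on a bounded number of states each, a problem that is NP-hard when $p$ is part of the input (Czeizler et al., 2018).

## 8 Conclusions

We have shown that, in an input-reachable network with independent weights, a relation among $q$ states is carried by a set whose boundary vertices and disjoint cycles number at most $q-1$ in total. This yields a deterministic polynomial-time test for SOC on arbitrary networks when the number of outputs is fixed, and more generally when each defective cluster is read by boundedly many outputs. For a fixed number of outputs, it also yields explicit weights and optimal actuator placements.

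Our algorithms are not polynomial when $\kappa$ is unbounded. It remains to be seen whether their exponent can be made independent of $\kappa$, and whether $c(S)$ in Theorem 1 can be replaced by the size of a smallest feedback vertex set of $S$.
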